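\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{define}{Definition}
\newtheorem{example}{Example}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE \bf Uncertainty Equilibria without Unique Best Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper extends the existence theorem of Lee and Walrand for games in which a player knows only the set of strategies her opponents may use. Their theorem needs two players, scalar strategies and unique best responses. We allow finitely many players with continuous rewards, compact metric type spaces and Peano continua of strategies, and we let a type discard some of its tied best responses. An equilibrium then exists if, against every belief, each nonempty open and closed piece of a player's set of best responses contains all the best responses of some type. Connected best-response sets suffice, and unique best responses give an equilibrium in the original sense. Admitting any further family of best-response sets makes the theorem false. For a class of quadratic games we obtain the exact degree of optimism up to which existence is guaranteed. For monotone games with scalar strategies, we also replace symmetry by a sign condition in the theorem that pessimism is not dominant.
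\end{abstract}

\section{Introduction}

We consider one-shot games in which each player has a private type and no distribution of the types is available. In the model of Lee and Walrand \cite{LW,Lee}, a belief about an opponent is a set of strategies. A player weighs her best case against her worst case over that set, as proposed by Hurwicz \cite{Hur}, and the weight is her \emph{attitude}. In an uncertainty equilibrium, each set consists of the best responses of the corresponding player's types. Lee and Walrand prove two general results for two players with scalar strategies and types. An equilibrium exists if best responses are single-valued and continuous \cite[Thm.~5]{LW}. Pessimism is not a dominant attitude in a symmetric, strictly monotone game \cite[Thm.~8]{LW}. We know of no later strengthening of either result in this model.

Single-valuedness is a serious restriction. The best case is a maximum of functions, so any positive degree of optimism can create several isolated best responses, even when the reward is strictly concave in the player's own strategy.

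Work on neighboring models does not resolve this difficulty. Existence is known for worst-case and regret criteria, which give concave objectives in mixed strategies \cite{AB,HB,KU}. Azrieli and Teper \cite{AT} show that quasi-concavity of preferences is necessary for existence in every game of their model. Yang \cite{Yang} allows general attitudes, with finitely many types and probabilistic mixing by the opponents. Radul \cite{Rad} proves existence for max-plus payoffs, with graded possibility measures as beliefs. Strategic complementarity is used in \cite{EK,Yang} to handle optimism. Regarding the choice of attitude, Heller and Winter \cite{HW} find, in a complete-information model of biased beliefs, wishful thinking when best responses slope the same way and pessimism when they slope in opposite ways. Theorem~\ref{thm:sign} below is a counterpart of their dichotomy. See also \cite{Sch} for an evolutionary analysis.

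Our main result, Theorem~\ref{thm:exist}, keeps beliefs as plain sets and does not require best-response sets to be convex, acyclic, or even connected. We apply the Eilenberg--Montgomery theorem in a space of sets, where closure under unions turns connectedness into acyclicity. The use of that theorem in games goes back to Debreu \cite{Deb}. The use of joins in place of convex combinations appears in Horvath and Llinares Ciscar \cite{HL} and in Reny \cite{Ren}. The facts about spaces of sets that we need are classical. When there are ties, our equilibrium lets a type use only some of its best responses. This is the closure of the notion of \cite{LW} (Lemma~\ref{lem:closure}), and the relaxation cannot be avoided (Theorem~\ref{thm:track}).

Section~\ref{sec:model} gives the model. Section~\ref{sec:example} finds an exact existence threshold for a class of quadratic games. Section~\ref{sec:exist} states the existence theorem and shows that its condition is maximal. Section~\ref{sec:pess} studies the choice of attitude without symmetry. Section~\ref{sec:concl} concludes, and the appendix contains the proofs.

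\section{Uncertainty Equilibrium}
\label{sec:model}

A \emph{continuum} is a nonempty compact connected metric space. A \emph{Peano continuum} is a locally connected one. Examples are compact convex subsets of normed spaces, compact connected manifolds and finite connected graphs. For a compact metric space $Y$, let $\K(Y)$ be the space of its nonempty compact subsets and $\C(Y)$ the space of its subcontinua. Both are compact in the Hausdorff metric. A set that is both open and closed is called \emph{clopen}.

\subsection{Optimism and Pessimism}

\begin{define}[Game $\G(\pi)$]
There are $n\ge2$ players. Player $i$ has a Peano continuum $A_i$ of strategies, a nonempty compact metric space $\Theta_i$ of types, a continuous reward $u_i(x,\theta_i)$ on $\prod_jA_j\times\Theta_i$, and an attitude $\pi_i\in[0,1]$. Given $X\in\prod_j\K(A_j)$, write $X_{-i}=\prod_{j\ne i}X_j$. Type $\theta_i$ chooses $x_i\in A_i$ to maximize
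\begin{align*}
f_i(x_i,X,\theta_i)={}&\pi_i\max_{y\in X_{-i}}u_i(x_i,y,\theta_i)\\
&+(1-\pi_i)\min_{y\in X_{-i}}u_i(x_i,y,\theta_i).
\end{align*}
\end{define}

Let $r_i(X,\theta_i)$ be the set of maximizers, and put
\[
\psi_i(X)=\bigcup_{\theta_i\in\Theta_i}r_i(X,\theta_i).
\]
Uniform continuity of $u_i$ makes $f_i$ jointly continuous. Hence $r_i$ has a closed graph and $\psi_i(X)$ is compact.

\subsection{Equilibrium with Ties}

\begin{define}[Equilibrium]
A \emph{support} for $i$ at $X$ is a compact set $S\subset\psi_i(X)$ that meets $r_i(X,\theta_i)$ for every $\theta_i$. The profile $X$ is an \emph{equilibrium} if each $X_i$ is a support for $i$ at $X$. It is a \emph{full equilibrium} if $X_i=\psi_i(X)$ for each $i$.
\end{define}

In an equilibrium, type $\theta_i$ uses the best responses in $r_i(X,\theta_i)\cap X_i$, and $X_i$ is exactly the set of strategies used. A full equilibrium is an uncertainty equilibrium as defined in \cite{LW}. The two notions agree when best responses are unique. In general they are related as follows.

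\begin{lem}
\label{lem:closure}
Fix the strategy spaces, type spaces and attitudes.
\begin{enumerate}
\item If $X^k$ is an equilibrium for continuous rewards $u^k$, $u^k\to u$ uniformly and $X^k\to X$, then $X$ is an equilibrium for $u$.
\item Every equilibrium for $u$ is a full equilibrium for continuous rewards arbitrarily close to $u$ in the uniform norm.
\end{enumerate}
\end{lem}

\subsection{Attitude Game}

If best responses at an equilibrium $X$ are unique, let $U_i(X,\theta)$ be the reward that $i$ actually receives when the type profile is $\theta$. If $\G(\pi)$ has only one equilibrium, write $U_i(\pi,\theta)$. Following \cite{LW}, these are the rewards of a first stage in which the attitudes are chosen. An attitude is \emph{dominant} for type $\theta_i$ if it maximizes $U_i$ for all $\pi_{-i}$ and $\theta_{-i}$. One attitude \emph{strictly dominates} another if it gives a larger $U_i$ for all $\pi_{-i}$ and $\theta_{-i}$.

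\section{Example: Tracking Games}
\label{sec:example}

Each player wants to be near a target that depends on her type and on what the others do. She also bears an arbitrary externality. Fix $n\ge2$, attitudes $\pi$, numbers $D_i>0$, and compact convex sets $\Theta_i\subset\R^{d_i}$ with more than one point. A \emph{tracking game} with these data has compact convex strategy sets $A_i\subset\R^{d_i}$ and rewards
\[
u_i(x,\theta_i)=-|x_i-\theta_i-m_i(x_{-i})|^2+g_i(x_{-i}).
\]
Here $m_i$ and $g_i$ are continuous, the range of $m_i$ has diameter at most $D_i$, and $\Theta_i+m_i(A_{-i})\subset A_i$.

Let $w_i$ be the \emph{width} of $\Theta_i$, that is, the least length of an orthogonal projection of $\Theta_i$ on a line. For $d_i=1$ it is the length of $\Theta_i$.

\begin{thm}
\label{thm:track}
\begin{enumerate}
\item All tracking games with the given data have an equilibrium if and only if
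\[
\pi_iD_i\le w_i\quad\text{for every }i.
\]
\item All of them have a full equilibrium if and only if $\pi=0$.
\end{enumerate}
\end{thm}

Thus more private uncertainty permits more optimism. The proof also gives games with $0<\pi_1D_1\le w_1$ that have equilibria, in each of which every type of player~1 has exactly two best responses. So existence below the threshold does not come from uniqueness or convexity of best responses. It follows from the next theorem.

\section{Existence of Uncertainty Equilibrium}
\label{sec:exist}

\begin{define}[Optional Piece]
Let $\mathcal R$ be a family of nonempty sets whose union $\psi$ is compact. An \emph{optional piece} of $\mathcal R$ is a nonempty set $Q\subset\psi$, clopen in $\psi$, that contains no member of $\mathcal R$.
\end{define}

For the family $\{r_i(X,\theta_i):\theta_i\in\Theta_i\}$, this is a separated group of best responses that every type can do without.

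\begin{thm}[Existence]
\label{thm:exist}
Assume one of the following.
\begin{enumerate}
\item[(a)] For all $i$ and all $X\in\prod_j\K(A_j)$, the family $\{r_i(X,\theta_i):\theta_i\in\Theta_i\}$ has no optional piece.
\item[(b)] For all $i$ and all $X\in\prod_j\C(A_j)$, the set $\psi_i(X)$ is connected.
\end{enumerate}
Then $\G(\pi)$ has an equilibrium $X$, with connected $X_i$ in case (b). It is full if, for each $i$, the strategies that are the unique best response of some type are dense in $\psi_i(X)$.
\end{thm}

\begin{cor}
\label{cor:exist}
An equilibrium exists in each of the following cases.
\begin{enumerate}
\item All the sets $r_i(X,\theta_i)$ are connected. If the type spaces are connected, this need only hold for $X\in\prod_j\C(A_j)$.
\item Each $A_i$ is a compact convex subset of a normed space, $u_i$ is quasi-concave in $x_i$, and $\pi=0$.
\item Each $A_i$ is an interval, $\Theta_i$ is connected, $u_i$ is concave in the whole profile $x$, and $\pi$ is arbitrary.
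\end{enumerate}
The equilibrium is full if the sets in 1) are singletons, or if the quasi-concavity in 2) or the concavity in 3) is strict.
\end{cor}

Theorem~5 of \cite{LW} is case 1) with two players, intervals of strategies and types, and singleton responses. Our proof of Theorem~\ref{thm:exist} uses only the joint continuity of $f_i$. It therefore also covers other continuous criteria, such as minimax regret.

An individual game may violate (a) and still have an equilibrium. However, no family can be added to those that (a) allows.

\begin{thm}[Maximality]
\label{thm:max}
Let $A$ be a Peano continuum, $\Theta$ a compact metric space, and $R$ a correspondence from $\Theta$ to $A$ with nonempty values and closed graph. Suppose that $\mathcal R=\{R(\theta):\theta\in\Theta\}$ has an optional piece. For each $\pi\in\{0,1\}^2$ there is a two-player game with $A_1=A$ such that:
\begin{enumerate}
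\item player 2 always has a unique best response;
\item at every $X$, the family of best-response sets of player 1 either has no optional piece or equals $\mathcal R$;
\item there is no equilibrium.
\end{enumerate}
\end{thm}

By Lemma~\ref{lem:closure} and compactness, the absence of an equilibrium in Theorems~\ref{thm:track} and~\ref{thm:max} persists under small uniform changes of the rewards.

\section{Aligned players do not prefer pessimism}
\label{sec:pess}

In this section each $A_k$ is an interval and each $u_k$ is weakly monotone in each $x_j$, $j\ne k$. Directions of monotonicity may depend on $k$ and $j$ only. Player $k$ has a unique best response $b_k(y,\theta_k)$ to each point $y\in A_{-k}$, and it earns her $V_k(y,\theta_k)$.

Call the game \emph{aligned for $i$} if, after reversing some of the intervals, every $b_k$ increases in every $y_j$ and $u_i$ is nondecreasing in every $x_j$, $j\ne i$. A two-player game whose best responses slope the same way is aligned for both players. Indeed, one orients $A_j$ by the externality and then $A_i$ by the slope.

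\begin{thm}
\label{thm:sign}
Let the attitudes lie in $\{0,1\}$. Suppose that all $b_k$ and $V_k$ are strictly monotone in each $y_j$, and that no $b_k(y,\cdot)$ is constant.
\begin{enumerate}
\item Let the game be aligned for $i$. For every $\pi_{-i}$ and every equilibrium $X$ with $\pi_i=0$, there are an equilibrium $X'$ with $\pi_i=1$ and types $\theta^*_{-i}$ such that
\[
U_i(X',(\theta_i,\theta^*_{-i}))>U_i(X,\theta)\quad\text{for all }\theta.
\]
Hence, when equilibria are unique, pessimism is dominant for no type of $i$.
\item Let $n=2$ and let the best responses slope in opposite ways. Then equilibria are unique, and optimism is dominant for no type of either player. If a large enough multiple of $x_j$, with the sign of the externality, is added to each $u_i$, then pessimism strictly dominates optimism for both players.
\end{enumerate}
\end{thm}

Part 1) contains \cite[Thm.~8]{LW}, because symmetric best responses slope the same way. It also contains \cite[Thm.~7]{LW} on the asymmetric Cournot duopoly, where $b_k=(1-\theta_k-y)/2$ and $V_k=b_k^2$ for $y,\theta_k\in[0,1/2]$. Part 2) shows that symmetry cannot simply be dropped.

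With continuous attitudes and smooth rewards, pessimism is strictly dominated. For rewards that are $C^2$ in $(x,\theta_k)$, put
\[
c_k=-\frac{\partial^2u_k}{\partial x_k^2},\qquad
a_{kj}=\frac{\partial^2u_k}{\partial x_k\partial x_j}\quad(j\ne k).
\]

\begin{thm}
\label{thm:strict}
Let the $\Theta_k$ be nondegenerate intervals of length at most $\Delta$. Let the rewards be $C^2$ and the responses $b_k$ interior, with $a_{kj}>0$ and $\sum_{j\ne k}a_{kj}<c_k$ everywhere. Fix $i$. Suppose there are positive constants such that, everywhere and for all $j\ne i$,
\begin{gather*}
\underline a\le a_{ij}\le\overline a,\qquad
\underline c\le c_i\le\overline c,\qquad
\partial u_i/\partial x_j\ge\gamma,\\
a_{ji}\ge\sigma c_j,\qquad
0<|\partial^2u_j/\partial x_j\partial\theta_j|\le\lambda c_j.
\end{gather*}
Then $\G(\pi)$ has a unique equilibrium for every $\pi\in[0,1]^n$, and it is full. For all $\pi_{-i}$ and $\theta$, the reward $U_i(\pi,\theta)$ is strictly increasing in $\pi_i$ on $[0,\min\{1,\bar\pi\}]$, where
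\[
\bar\pi=\frac{\gamma\,\sigma\,\underline a\,\underline c}
{\lambda\,\Delta\,\overline a^{\,2}\,\overline c}.
\]
\end{thm}

So every attitude below $\min\{1,\bar\pi\}$ is strictly dominated. If $\Delta$ is small enough that $\bar\pi\ge1$, full optimism strictly dominates every other attitude. Two-player games with strategic substitutes are covered after reversing intervals.

\begin{example}
The level $\bar\pi$ cannot be multiplied by any constant larger than one. Take $n=2$, $\Theta_i=[0,1]$, $A_i=[-1,2]$, $0<\sigma<1/4$ and
\[
u_i=-x_i^2/2+x_i(\theta_i+\sigma x_j)+x_j/2.
\]
Then $\bar\pi=1/2-\sigma$. In equilibrium $x_i=\theta_i+\sigma(\min X_j+\pi_i)$, so $dx_i/d\pi_i=\sigma/(1-\sigma^2)$ and $dx_j/d\pi_i=\sigma^2/(1-\sigma^2)$. Against $\theta_j=0$,
\[
\frac{dU_i}{d\pi_i}=\frac{\sigma^2}{1-\sigma^2}
\Big(\frac12+\sigma x_i-\pi_i\Big).
\]
This is negative for $\pi_i>1/2+2\sigma$. Now let $\sigma\to0$.
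\end{example}

\section{Conclusions}
\label{sec:concl}

When ties may be broken and the strategy spaces are Peano continua, an uncertainty equilibrium can fail to exist only if some belief produces an optional piece of best responses. Conversely, every family with such a piece destroys existence in some game. In tracking games this leads to the exact threshold $\pi_iD_i\le w_i$. In the monotone games of Section~\ref{sec:pess}, the argument against pessimism rests on the signs of the interactions and does not need symmetry.

\section*{Appendix}

\subsection{Proof of Lemma~\ref{lem:closure}}

1) The objectives $f_i^k$ converge uniformly to $f_i$. Hence, if $x^k\in r_i^k(X^k,\theta^k)$, $x^k\to x$ and $\theta^k\to\theta$, then $x\in r_i(X,\theta)$.

Each $x\in X_i$ is a limit of points $x^k\in X_i^k$, and each $x^k$ is a best response of some type $\theta^k$. Passing to a subsequence along which the types converge gives $x\in\psi_i(X)$. Next fix $\theta$ and choose $x^k\in X_i^k\cap r_i^k(X^k,\theta)$. Any limit point lies in $X_i\cap r_i(X,\theta)$. So $X_i$ is a support.

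2) Replace $u_i$ by $u_i-\epsilon\, d(x_i,X_i)$ with $\epsilon>0$. This subtracts the same term from $f_i$. The best-response sets at $X$ become $r_i(X,\theta_i)\cap X_i$, and their union is $X_i$.

\subsection{Proof of Theorem~\ref{thm:track}}

\emph{Sufficiency.} We use Theorem~\ref{thm:exist}, which is proved independently below. Fix $i$ and $X$, and drop the index $i$. For $z\in\R^d$ let $q_y(z)=-|z-m(y)|^2+g(y)$ and
\[
F(z)=\pi\max_yq_y(z)+(1-\pi)\min_yq_y(z),
\]
where $y$ ranges over $X_{-i}$. If $z$ is outside the convex hull of the range of $m$, projecting it on that hull strictly increases $F$. So the set $Z$ of maximizers of $F$ is nonempty and lies in the hull. It follows that $\theta+Z\subset A_i$ and $r(X,\theta)=\theta+Z$.

Take $z,z'\in Z$, and let $y,y'$ attain the maximum in $F(z)$ and $F(z')$. Define $F_y=\pi q_y+(1-\pi)\min_{y''}q_{y''}$. Then $F_y\le F$ with equality at $z$, so $z$ maximizes $F_y$. Since $F_y+|\cdot|^2$ is concave,
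\[
F_y(z)-F_y(z')\ge|z-z'|^2.
\]
Adding the same inequality for $F_{y'}$, with $z$ and $z'$ exchanged, gives
\[
2\pi\langle m(y)-m(y'),z-z'\rangle\ge2|z-z'|^2.
\]
Thus $\operatorname{diam}Z\le\pi D$.

The support function of $\Theta-\Theta$ is at least $w$ in every unit direction, so $\Theta-\Theta$ contains the closed ball of radius $w$ about $0$. If $\pi D\le w$, the connected sets $\Theta+z$, $z\in Z$, therefore intersect pairwise. Their union $\psi(X)$ is connected, and Theorem~\ref{thm:exist} applies. If all attitudes are zero, each $Z$ is a singleton and the equilibrium is full.

\emph{Necessity.} Relabel the players so that $\pi_1>0$ and, for part 1), so that $\pi_1D_1>w_1$. After a translation there is a unit vector $\nu$ with $\langle\nu,\Theta_1\rangle=[-w_1/2,w_1/2]$. Put $\zeta=\pi_1D_1\nu/2$. Let $A_i$ be the closed $D_i/2$-neighborhood of $\Theta_i$. Set $m_k=0$ and $g_k=0$ for $k\ge3$.

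Choose a continuous $s:A_1\to[-1,1]$ as follows. For part 1), the sets $\Theta_1+\zeta$ and $\Theta_1-\zeta$ are disjoint, and we take $s=\pm1$ on $\Theta_1\pm\zeta$. For part 2), take $s$ to be a small positive multiple of $\langle\nu,\cdot\rangle$. Write
\[
\bar s(S)=\pi_2\max_Ss+(1-\pi_2)\min_Ss.
\]
Let $s_\pm=\bar s(\Theta_1\pm\zeta)$, and let $s_0$ be the value of $\bar s$ on the union of these two sets. In both cases $s_-<s_+$. Fix $\tau\in(s_-,s_+)$ with $\tau\ne s_0$.

Choose an affine function $p$ with $p(\Theta_2)=[-3,3]$. Choose a vector $v$ with $|v|\le D_2/2$ and $\delta:=p(v)-p(0)\in(0,1]$. Let $\varphi:\R\to[-1,1]$ be odd and Lipschitz, equal to $0$ on $[-1,1]$ and to $1$ on $[2,\infty)$. With $t_0=-\delta\tau$, define
\begin{align*}
m_1&=\tfrac12D_1\varphi(p(x_2))\nu,& g_1&=M|p(x_2)-t_0|,\\
m_2&=-s(x_1)v,& g_2&=Ms(x_1).
\end{align*}
The quadratic terms are uniformly Lipschitz in the values of $p$ and $s$. So for large $M$ the reward $u_2$ increases in $s$, while $u_1$ decreases in $p$ below $t_0$ and increases above $t_0$.

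Suppose $X$ is an equilibrium, and put $\bar s=\bar s(X_1)$. Up to a constant, $f_2=-|x_2-\theta_2+\bar sv|^2$. Hence $X_2=\Theta_2-\bar sv$ and $p(X_2)=[t-3,t+3]$, where $t=-\delta\bar s\in[-1,1]$.

The worst case for player 1 is at $p=t_0$, where $\varphi=0$. Her best case is at one of the points $p=t\pm3$, where $\varphi=\pm1$. Completing the square shows that, up to a constant,
\[
f_1=\max_\pm\big\{-|x_1-\theta_1\mp\zeta|^2\pm\pi_1M\delta(\tau-\bar s)\big\}.
\]
If $\bar s<\tau$, her unique response is $\theta_1+\zeta$, so $\bar s=s_+>\tau$. If $\bar s>\tau$, it is $\theta_1-\zeta$, so $\bar s=s_-<\tau$. Both are contradictions. Therefore $\bar s=\tau$, and every type has exactly the two responses $\theta_1\pm\zeta$.

In part 1), every support then has $\bar s\in\{s_-,s_0,s_+\}$, which excludes $\tau$. So there is no equilibrium. In part 2), a full equilibrium would have $\bar s=s_0\ne\tau$, so there is none.

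\subsection{Proof of Theorem~\ref{thm:exist}}

A compact metric space is \emph{acyclic} if it has the rational \v Cech homology of a point. We use four classical facts.

\begin{enumerate}
\item[(F1)] If $Y$ is a Peano continuum, then $\K(Y)$ and $\C(Y)$ are absolute retracts \cite{Woj}.
\item[(F2)] Let $Y$ be compact metric. Taking unions defines a continuous map $\K(\K(Y))\to\K(Y)$ that sends $\C(\C(Y))$ into $\C(Y)$. If $S\subset T$ are in $\K(Y)$ and every component of $T$ meets $S$, there is a path in $\K(Y)$ from $S$ to $T$ that is nondecreasing under inclusion. If $S$ is connected, so is every set on the path \cite{Kel,IN}.
\item[(F3)] For every continuum $Y$, the space $\C(Y)$ is acyclic \cite{Seg}.
\item[(F4)] A correspondence from a compact metric absolute retract to itself, with closed graph and nonempty acyclic values, has a fixed point \cite{EM}.
\end{enumerate}

Fact (F3) needs no local connectedness. Indeed, in the Hilbert cube $Y$ is a decreasing intersection of Peano continua $P_k$, so $\C(Y)=\bigcap_k\C(P_k)$. Each $\C(P_k)$ is contractible by (F1), and \v Cech homology is continuous.

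Let $H_i=\K(A_i)$ in case (a) and $H_i=\C(A_i)$ in case (b). By (F1), $H=\prod_iH_i$ is a compact absolute retract. For $X\in H$, let $\Gamma_i(X)$ be the set of supports for $i$ at $X$ that belong to $H_i$, and let $\Gamma(X)=\prod_i\Gamma_i(X)$. A fixed point of $\Gamma$ is an equilibrium. In both cases $\psi_i(X)\in\Gamma_i(X)$, so the values are nonempty.

\emph{Step 1: the graph is closed.} Let $X^k\to X$ and $S^k\to S$, with $S^k\in\Gamma_i(X^k)$. Then $S\in H_i$. Each $x\in S$ is a limit of points $x^k\in S^k$, with $x^k\in r_i(X^k,\theta^k)$ for some $\theta^k$. Compactness of $\Theta_i$ and the closed graph of $r_i$ give $x\in\psi_i(X)$. For fixed $\theta$, any limit point of points of $S^k\cap r_i(X^k,\theta)$ lies in $S\cap r_i(X,\theta)$. Hence $S\in\Gamma_i(X)$.

\emph{Step 2: the values are connected.} Let $S\in\Gamma_i(X)$. We claim that $S$ meets every component of $\psi_i(X)$. This is clear in case (b). In case (a), suppose a component misses $S$. A component of a compact metric space is the intersection of the clopen sets that contain it. Since $S$ is compact, one such set $Q$ misses $S$. Every $r_i(X,\theta)$ meets $S$, so none is contained in $Q$. Thus $Q$ is optional, contrary to (a).

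By (F2), there is a path in $H_i$ from $S$ to $\psi_i(X)$ through sets that lie between the two. All these sets are supports. So each $\Gamma_i(X)$ is path connected, and $Y:=\Gamma(X)$ is a continuum.

\emph{Step 3: the values are acyclic.} For $\mathcal S\in\C(Y)$ define
\[
\rho(\mathcal S)=\Big(\bigcup_{S\in\mathcal S}S_1,\ \dots,\ \bigcup_{S\in\mathcal S}S_n\Big).
\]
The projection of $\mathcal S$ to $H_i$ is a continuum. By (F2), $\rho$ is continuous and its $i$th coordinate lies in $H_i$. That coordinate is a compact union of supports, so it is a support. Therefore $\rho$ maps $\C(Y)$ into $Y$.

The continuous map $\iota:Y\to\C(Y)$, $\iota(S)=\{S\}$, satisfies $\rho\circ\iota=\mathrm{id}_Y$. So the reduced homology of $Y$ injects into that of $\C(Y)$, which vanishes by (F3).

Now (F4) gives an equilibrium $X\in H$. Finally, $X_i$ is closed and contains every strategy that is the unique response of some type. If such strategies are dense in $\psi_i(X)$, then $X_i=\psi_i(X)$.

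\subsection{Proof of Corollary~\ref{cor:exist}}

1) A nonempty clopen subset of $\psi_i(X)$ meets some connected set $r_i(X,\theta_i)$, and so contains it. This gives (a). Now let $\Theta_i$ be connected. Suppose $\psi_i(X)$ splits into two disjoint nonempty compact sets. The types whose responses meet the first set and those whose responses meet the second would split $\Theta_i$ into two disjoint nonempty closed sets. So $\psi_i(X)$ is connected whenever all the $r_i(X,\theta_i)$ are, which gives (b).

2) A minimum of quasi-concave functions is quasi-concave. So the sets $r_i(X,\theta_i)$ are convex, and 1) applies.

3) If the $X_j$ are connected, $X_{-i}$ is a box. Maximizing a jointly concave function over a convex set of $y$ leaves a concave function of $x_i$, and so does minimizing. Thus $f_i$ is concave in $x_i$, and 1) applies.

In 2) and 3) the extrema over $y$ are attained, so strictness passes to $f_i$ and the responses are unique. Unique responses make the equilibrium full.

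\subsection{Proof of Theorem~\ref{thm:max}}

Let $Q$ be an optional piece and $W=\big(\bigcup_\theta R(\theta)\big)\setminus Q$. The compact set $W$ meets every $R(\theta)$. By compactness, this property passes to the intersection of a chain of compact sets. Zorn's lemma therefore gives a minimal compact $S\subset W$ that meets every $R(\theta)$.

Choose $\theta_0$ and points $a\in R(\theta_0)\cap Q$ and $a'\in R(\theta_0)\cap S$. Let $\omega(x,\theta)$ be the distance from $(\theta,x)$ to the graph of $R$, and let
\[
\chi(x)=\frac{d(x,a)}{d(x,a)+d(x,a')}.
\]
Let $s:A\to[0,1]$ be continuous, with $s=1$ on $Q$ and $s=0$ on $W$.

Player 1 chooses $x\in A$. Her type space is $\Theta$ together with an isolated point $*$. Player 2 has one type and chooses $y\in[-1,1]$. With $\epsilon_i=2\pi_i-1$ and $M>\max\{1,\operatorname{diam}A\}$, set
\begin{align*}
u_1(x,y,\theta)&=-\omega(x,\theta)-|y|\,d(x,S)+\epsilon_1My,\\
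u_1(x,y,*)&=-\omega(x,\theta_0)+y\chi(x)+\epsilon_1My,\\
u_2(x,y)&=-(y-s(x)+\tfrac12)^2+4\epsilon_2s(x).
\end{align*}
The reward $u_1$ is monotone in $y$ in the direction $\epsilon_1$, and $u_2$ is monotone in $s$ in the direction $\epsilon_2$. Whatever the attitudes, player 1 thus responds to $\bar y=\max X_2$, and the unique response of player 2 is $\max_{X_1}s-\frac12$.

If $\bar y=0$, the family of player 1 is $\mathcal R$. If $\bar y\ne0$, type $\theta\in\Theta$ has the response set $R(\theta)\cap S$. These sets have union $S$. They have no optional piece, since removing one from $S$ would contradict minimality. Type $*$ has the unique response $a'$ if $\bar y>0$ and $a$ if $\bar y<0$. Adding a singleton to the family creates no optional piece: a nonempty clopen set either contains that singleton or is a clopen subset of $S$. This proves 1) and 2).

In an equilibrium, $X_1\subset Q\cup W$. If $X_1$ meets $Q$, then $\bar y=\frac12$, so $X_1\subset S$ misses $Q$. If $X_1$ misses $Q$, then $\bar y=-\frac12$, so $a\in X_1\cap Q$. Both cases are contradictory.

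\subsection{Proof of Theorem~\ref{thm:sign}}

Write $l_k=\min X_k$ and $h_k=\max X_k$. Let $E$ be the compact convex set of vectors $e=(l_k,h_k)_k$ with $l_k\le h_k$ in $A_k$, ordered coordinatewise. By monotonicity, the best and worst cases of player $k$ occur at two fixed opposite corners $y_k^+(e)$ and $y_k^-(e)$ of $\prod_{j\ne k}[l_j,h_j]$. Both corners belong to $X_{-k}$.

With $\pi_k\in\{0,1\}$, her response $\xi_k(e,\theta_k)$ is $b_k$ evaluated at one of these corners. Define the continuous map $T:E\to E$ by
\begin{equation}
\label{eq:T}
T(e)=\Big(\min_{\theta_k}\xi_k(e,\theta_k),\ \max_{\theta_k}\xi_k(e,\theta_k)\Big)_k.
\end{equation}
Its fixed points correspond one-to-one to the equilibria, through $X_k=\xi_k(e,\Theta_k)$.

1) We use monotone iteration, as in \cite{MR}. Orient the intervals as in the definition of alignment. Let $e$ be the endpoints of $X$, and let $T'$ be the map \eqref{eq:T} for $\pi_i=1$. It is nondecreasing.

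Since $b_j(y,\cdot)$ is not constant, $l_j<h_j$ for all $j$. Player $i$ now responds to $h_{-i}$ in place of $l_{-i}$. So $T'(e)\ge e$, strictly in both coordinates of $i$. Each $b_j$, $j\ne i$, is strictly increasing in $y_i$, so $T'(T'(e))$ exceeds $e$ in every coordinate. The iterates increase to a fixed point $e'$, with $h_j'>h_j$ for all $j$.

Let $X'$ be the corresponding equilibrium, and let $\theta_j^*$ be a type that plays $h_j'$. Then
\begin{align*}
U_i(X',(\theta_i,\theta^*_{-i}))&=V_i(h'_{-i},\theta_i)\\
&>V_i(h_{-i},\theta_i)\ge U_i(X,\theta).
\end{align*}

2) Fix $i$ and $\pi_j$. Orient the intervals so that $u_i$ is nondecreasing in $x_j$ and $b_j$ is increasing. Then $b_i$ is decreasing. If $i$ responds to the point $y$, then $j$ responds to $B(y)$, which is either always the minimum or always the maximum of $b_i(y,\Theta_i)$. The function $B$ is continuous and strictly decreasing. So are the maps $L,\bar L:A_j\to A_j$ given by
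\[
L(y)=\min_{\theta_j}b_j(B(y),\theta_j),\quad
\bar L(y)=\max_{\theta_j}b_j(B(y),\theta_j).
\]
The equilibria for $\pi_i=0$ and $\pi_i=1$ correspond to the fixed points $y_P$ of $L$ and $y_O$ of $\bar L$. These exist and are unique, and $L<\bar L$ gives $y_P<y_O$. By compactness there is $\eta>0$ such that
\begin{equation}
\label{eq:gap}
b_j(B(y_P),\theta_j)\ge b_j(B(y_O),\theta_j)+\eta
\end{equation}
for all $\theta_j$.

Take a type of $j$ that plays $y_P$ when $\pi_i=0$. Against it, pessimism earns $V_i(y_P,\theta_i)$. When $\pi_i=1$, that type plays less than $y_P$ by \eqref{eq:gap}, so $i$ earns strictly less.

Adding the stated multiples changes no response and no equilibrium. By \eqref{eq:gap}, adding $Mx_j$ to $u_i$ raises the advantage of pessimism by at least $M\eta$ at every type profile. The original rewards are bounded, so a large $M$ makes the advantage positive for both values of $\pi_j$ and both players.

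\subsection{Proof of Theorem~\ref{thm:strict}}

Keep the notation $E$ and $y_k^\pm$, and write $\partial_k=\partial/\partial x_k$. The objective of player $k$ is strictly concave. Her response $\xi_k(e,\theta_k,\pi_k)$ lies between $b_k(y_k^-,\theta_k)$ and $b_k(y_k^+,\theta_k)$, so it is interior. Suppressing the type, it solves
\begin{equation}
\label{eq:foc}
\pi_k\partial_ku_k(\xi_k,y_k^+)+(1-\pi_k)\partial_ku_k(\xi_k,y_k^-)=0.
\end{equation}
Let a superscript $\pm$ denote evaluation at $(\xi_k,y_k^\pm)$, and put $\tilde c_k=\pi_kc_k^++(1-\pi_k)c_k^-$. The derivatives of $\xi_k$ with respect to the two endpoints of $X_j$ are
\begin{equation}
\label{eq:der}
\pi_ka_{kj}^+/\tilde c_k\quad\text{and}\quad(1-\pi_k)a_{kj}^-/\tilde c_k.
\end{equation}
They are nonnegative, and their total over $j\ne k$ is at most $\max\sum_ja_{kj}/c_k<1$. So the map \eqref{eq:T} is a nondecreasing contraction of $E$ in the maximum norm. Hence the equilibrium is unique, full, and continuous in $\pi$.

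For $j\ne i$, the derivative $\partial^2u_j/\partial x_j\partial\theta_j$ has constant sign. Thus \eqref{eq:foc} gives $0<|\partial\xi_j/\partial\theta_j|\le\lambda$, and in every equilibrium
\begin{equation}
\label{eq:width}
0<h_j-l_j\le\lambda\Delta.
\end{equation}
For player $i$ we have $y_i^+=h_{-i}$ and $y_i^-=l_{-i}$, and
\begin{equation}
\label{eq:pi}
\frac{\partial\xi_i}{\partial\pi_i}
=\frac{\partial_iu_i(\xi_i,h_{-i})-\partial_iu_i(\xi_i,l_{-i})}{\tilde c_i}.
\end{equation}
This equals $\sum_{j\ne i}(h_j-l_j)$ times a number in $[\underline a/\overline c,\overline a/\underline c]$. In particular $T$ is nondecreasing in $\pi_i$.

Fix $\pi_{-i}$ and two attitudes $p<p'$ of player $i$, with equilibria $e$ and $e'$. Iterating the map for $p'$ from $e$ gives $e'\ge e$. Let $(e(t),p(t))$, $0\le t\le1$, be the segment from $(e,p)$ to $(e',p')$, and set
\begin{align*}
N=\int_0^1\sum_{j\ne i}\big[&p(t)(h_j'-h_j)+(1-p(t))(l_j'-l_j)\\
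&+(p'-p)(h_j(t)-l_j(t))\big]\,dt.
\end{align*}
This number does not depend on the types, and it is positive by \eqref{eq:width}.

Let $x$ and $x'$ be the strategies played at a type profile $\theta$ in the two equilibria. Integrating \eqref{eq:der} and \eqref{eq:pi} along the segment gives
\begin{equation}
\label{eq:move}
N\underline a/\overline c\le x_i'-x_i\le N\overline a/\underline c.
\end{equation}
This holds for every $\theta_i$, so both $l_i$ and $h_i$ rise by at least $N\underline a/\overline c$. For $j\ne i$, the derivatives of $\xi_j$ with respect to $l_i$ and $h_i$ sum to at least $\sigma$, and no endpoint falls. Therefore $x_j'-x_j\ge\sigma N\underline a/\overline c$, and
\begin{equation}
\label{eq:gain}
u_i(x_i,x'_{-i})-u_i(x)\ge(n-1)\gamma\sigma N\underline a/\overline c.
\end{equation}

It remains to bound the cost of the player's own move. Since $x'_{-i}\ge l'_{-i}$, \eqref{eq:foc} and \eqref{eq:width} give
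\begin{align*}
\partial_iu_i(x')&\ge\partial_iu_i(x_i',l'_{-i})\\
&=-p'\big[\partial_iu_i(x_i',h'_{-i})-\partial_iu_i(x_i',l'_{-i})\big]\\
&\ge-p'(n-1)\overline a\lambda\Delta.
\end{align*}
By concavity in $x_i$ and \eqref{eq:move},
\begin{align*}
u_i(x')-u_i(x_i,x'_{-i})&\ge\partial_iu_i(x')(x_i'-x_i)\\
&\ge-p'(n-1)N\lambda\Delta\,\overline a^{\,2}/\underline c.
\end{align*}
Adding \eqref{eq:gain} yields
\[
u_i(x')-u_i(x)\ge(n-1)N\,\frac{\lambda\Delta\,\overline a^{\,2}}{\underline c}\,(\bar\pi-p').
\]
This is positive whenever $p'<\bar\pi$. Continuity in $\pi_i$ extends the strict monotonicity to all of $[0,\min\{1,\bar\pi\}]$.

\begin{thebibliography}{99}

\bibitem{AB} M.~Aghassi and D.~Bertsimas. Robust game theory. \emph{Math. Programming}, 107, 2006.

\bibitem{AT} Y.~Azrieli and R.~Teper. Uncertainty aversion and equilibrium existence in games with incomplete information. \emph{Games Econom. Behav.}, 73, 2011.

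\bibitem{Deb} G.~Debreu. A social equilibrium existence theorem. \emph{Proc. Nat. Acad. Sci. USA}, 38, 1952.

\bibitem{EK} J.~Eichberger and D.~Kelsey. Optimism and pessimism in games. \emph{Internat. Econom. Rev.}, 55, 2014.

\bibitem{EM} S.~Eilenberg and D.~Montgomery. Fixed point theorems for multi-valued transformations. \emph{Amer. J. Math.}, 68:214--222, 1946.

\bibitem{HW} Y.~Heller and E.~Winter. Biased-belief equilibrium. \emph{Amer. Econ. J.: Microeconomics}, 12(2):1--40, 2020.

\bibitem{HL} C.~D. Horvath and J.~V. Llinares Ciscar. Maximal elements and fixed points for binary relations on topological ordered spaces. \emph{J. Math. Econom.}, 25, 1996.

\bibitem{Hur} L.~Hurwicz. Optimality criteria for decision making under ignorance. Cowles Commission Discussion Paper, Statistics 370, 1951.

\bibitem{HB} N.~Hyafil and C.~Boutilier. Regret minimizing equilibria and mechanisms for games with strict type uncertainty. In \emph{Proc. UAI}, 2004.

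\bibitem{IN} A.~Illanes and S.~B. Nadler, Jr. \emph{Hyperspaces: Fundamentals and Recent Advances}. Marcel Dekker, 1999.

\bibitem{KU} A.~Kajii and T.~Ui. Incomplete information games with multiple priors. \emph{Japanese Econ. Rev.}, 56, 2005.

\bibitem{Kel} J.~L. Kelley. Hyperspaces of a continuum. \emph{Trans. Amer. Math. Soc.}, 52:22--36, 1942.

\bibitem{Lee} J.~W. Lee. \emph{Games with Non-Probabilistic Uncertainty}. Thesis, University of California, Berkeley, Tech. Rep. UCB/EECS-2010-73, 2010.

\bibitem{LW} J.~Lee and J.~Walrand. Optimism in games with non-probabilistic uncertainty. arXiv:0912.3886, 2009.

\bibitem{MR} P.~Milgrom and J.~Roberts. Rationalizability, learning, and equilibrium in games with strategic complementarities. \emph{Econometrica}, 58, 1990.

\bibitem{Rad} T.~Radul. Equilibrium for max-plus payoff. arXiv:2603.05461, 2026.

\bibitem{Ren} P.~J. Reny. On the existence of monotone pure-strategy equilibria in Bayesian games. \emph{Econometrica}, 79:499--553, 2011.

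\bibitem{Sch} B.~C. Schipper. The evolutionary stability of optimism, pessimism, and complete ignorance. \emph{Theory and Decision}, 90, 2021.

\bibitem{Seg} J.~Segal. Hyperspaces of the inverse limit space. \emph{Proc. Amer. Math. Soc.}, 10, 1959.

\bibitem{Woj} M.~Wojdys{\l}awski. R\'etractes absolus et hyperespaces des continus. \emph{Fund. Math.}, 32, 1939.

\bibitem{Yang} J.~Yang. Game-theoretic modeling of players' ambiguities on external factors. arXiv:1510.06812, 2015.

\end{thebibliography}
\end{document}
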